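\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\def\XX{\mathbb{X}}
\def\YY{\mathbb{Y}}
\def\R{\mathbb{R}}
\def\Rad{\mathcal{R}}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{\bf A short proof of the radial cone criterion for solution uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.} Fadili, Nghia, and Phan characterized solution uniqueness of convex composite problems by a radial cone condition. This note proves their theorem, under its original hypotheses, by adding two inequalities and reading off the case of equality. Both implications follow at once, and the optimality condition is used at a single point. The same inequalities give the linearly constrained version and the link with strong minima. A short computation of the radial cone for the nuclear norm is included.\par}

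\section{Introduction}

A linear inverse problem asks for a vector $x_0\in\XX$ given the data $y_0=\Phi x_0$, where $\Phi:\XX\to\YY$ is a linear map of Euclidean spaces. When $\Phi$ has a nontrivial kernel, the data do not determine $x_0$. One then chooses a convex regularizer $g$ and solves
\begin{equation}\label{P0}
\min_{x\in\XX}\quad g(x)\quad\mbox{subject to}\quad\Phi x=y_0.
\end{equation}
For noisy data, a convex loss $f$ takes the place of the constraint:
\begin{equation}\label{CP}
\min_{x\in\XX}\quad\varphi(x):=f(\Phi x)+g(x).
\end{equation}
Either model singles out a signal only if it has exactly one solution.

Criteria for this are known for the $\ell_1$ norm (see, e.g., \cite{ZYC15}) and in terms of the {\em descent cone} \cite{CRPW12}. A criterion for \eqref{P0} in terms of the {\em radial cone} was given in \cite{LPB21} for the nuclear norm and in \cite{HKS23} for gauges. Fadili, Nghia, and Phan \cite{FNP24} treated general convex regularizers. Their main result \cite[Theorem~3.1]{FNP24} concerns losses with positive definite Hessian. It states that a solution $\bar x$ of \eqref{CP} is unique exactly when
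\[
\Ker\Phi\cap\Rad_{\partial g^*(\bar y)}(\bar x)=\{0\},\qquad\mbox{where}\quad\bar y=-\Phi^*\nabla f(\Phi\bar x).
\]
Their proof treats the two implications separately. It uses the subdifferential sum rule, monotonicity of $\partial g$, an integral formula for $\nabla f$, and a uniform lower bound on the Hessian along a segment.

The shortest earlier route known to me passes through the formula
\begin{equation}\label{Sol}
S-\bar x=\Ker\Phi\cap(\partial g^*(\bar y)-\bar x)
\end{equation}
for the solution set $S$ of \eqref{CP}. Descriptions of this type go back to \cite{M88,BF91}. Zhou and So \cite[Proposition~1]{ZS17} prove \eqref{Sol} for losses with open domain. They first show by a midpoint argument that $\Phi$ is constant on $S$, and then apply the optimality condition once for each inclusion. For least squares, Xue and Zhang \cite[Theorem~2.2]{XZ25} derive \eqref{Sol} through resolvents and recover the radial cone criterion from it.

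\paragraph{Contributions} The contribution is a simpler proof of a known theorem, and its tool is an old one. Bredies and Lorenz \cite[Lemma~2]{BL08} split the objective gap into two nonnegative remainders to obtain convergence rates, and noted that both vanish at minimizers. The same addition of inequalities underlies the Kuhn--Tucker conditions of Fenchel duality \cite[Theorem~31.3]{R70}. Here it is used as follows.
\begin{itemize}
\item The two sets intersected in \eqref{Sol} are precisely the zero sets of the two remainders. This proves the main theorem of \cite{FNP24} in one step (Theorem~\ref{Main}), with no dual problem and no preliminary study of $S$. Remark~\ref{Compare} lists the steps that are saved.
\item The same two inequalities give the link with strong minima (Corollary~\ref{Strong}), which \cite{FNP24} deduces from \cite{FNP23}. One of them handles problem \eqref{P0} (Theorem~\ref{Con}).
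\item The radial cone for the nuclear norm follows from one matrix factorization in each direction (Lemma~\ref{RC}). This replaces the Schur complement, separation, and perturbation arguments in \cite[Lemma~3.5]{FNP24}.
\end{itemize}
No result of \cite{FNP24} is used in any proof. Numbered statements are cited from the arXiv version whenever one is listed.

\section{Preliminaries}

The {\em radial cone} of a set $\Omega\subset\XX$ at $\bar x\in\Omega$ is $\Rad_\Omega(\bar x):=\R_+(\Omega-\bar x)$. It equals $\{0\}$ exactly when $\Omega=\{\bar x\}$.

Let $g:\XX\to\R\cup\{+\infty\}$ be proper, lower semicontinuous (l.s.c.), and convex. By definition, $y\in\partial g(x)$ means that $x$ minimizes $g-\la y,\cdot\ra$. The conjugate $g^*$ satisfies $\partial g^*=(\partial g)^{-1}$ \cite[Corollary~23.5.1]{R70}, that is,
\begin{equation}\label{Arg}
\partial g^*(y)=\argmin_{x\in\XX}\,\{g(x)-\la y,x\ra\}.
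\end{equation}
Nothing else about conjugates is needed, so \eqref{Arg} may be read as notation.

Two further notions occur only in Corollary~\ref{Strong}. A minimizer $\bar x$ of $\varphi$ is a {\em strong solution} if, for some $c>0$, one has $\varphi(\bar x+w)\ge\varphi(\bar x)+c\|w\|^2$ for all small $w$. The function $g$ has {\em quadratic growth} at $\bar x$ for $\bar y\in\partial g(\bar x)$ if, for some $\kappa>0$ and all small $w$,
\begin{equation}\label{QG}
g(\bar x+w)\ge g(\bar x)+\la\bar y,w\ra+\kappa\dist\big(w,\partial g^*(\bar y)-\bar x\big)^2.
\end{equation}

\section{Solution uniqueness of composite problems}

\subsection{General regularizer}

The hypotheses are those of \cite{FNP24}. The functions $f:\YY\to\R\cup\{+\infty\}$ and $g:\XX\to\R\cup\{+\infty\}$ are proper, l.s.c., and convex. On ${\rm int}(\dom f)$, the loss $f$ is of class $C^2$ and has a positive definite Hessian. Fix $\bar x\in\dom g$ with $z:=\Phi\bar x\in{\rm int}(\dom f)$, and put
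\[
\bar y:=-\Phi^*\nabla f(z).
\]
If $\bar x$ solves \eqref{CP}, the usual optimality condition $\bar y\in\partial g(\bar x)$ holds. Indeed, for $w\in\XX$ and $0<t\le1$, convexity of $g$ gives
\[
0\le\frac{\varphi(\bar x+tw)-\varphi(\bar x)}{t}\le\frac{f(z+t\Phi w)-f(z)}{t}+g(\bar x+w)-g(\bar x),
\]
and the last quotient tends to $-\la\bar y,w\ra$ as $t\downarrow0$.

\begin{Theorem}[Radial cone criterion {\cite[Theorem~3.1]{FNP24}}]\label{Main}
Suppose that $\bar x$ solves \eqref{CP}. It is the only solution if and only if
\begin{equation}\label{KR}
\Ker\Phi\cap\Rad_{\partial g^*(\bar y)}(\bar x)=\{0\}.
\end{equation}
\end{Theorem}

\begin{proof}
For every $w\in\XX$,
\begin{align}
f(z+\Phi w)&\ge f(z)-\la\bar y,w\ra,&&\mbox{with equality iff }w\in\Ker\Phi,\label{F}\\
g(\bar x+w)&\ge g(\bar x)+\la\bar y,w\ra,&&\mbox{with equality iff }w\in\partial g^*(\bar y)-\bar x.\label{G}
\end{align}
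Line \eqref{G} restates \eqref{Arg}, since $\bar x\in\partial g^*(\bar y)$. Line \eqref{F} says that the convex function $h(t)=f(z+t\Phi w)$ satisfies $h(1)\ge h(0)+h'(0)$. Equality is clear if $\Phi w=0$. Conversely, equality makes $h$ affine on $[0,1]$, so $0=h''(0)=\la\nabla^2f(z)\Phi w,\Phi w\ra$ and $\Phi w=0$.

The sum of \eqref{F} and \eqref{G} is $\varphi(\bar x+w)\ge\varphi(\bar x)$. Hence $\bar x+w$ is a solution exactly when both are equalities, which is \eqref{Sol}. As $\Ker\Phi$ is a subspace, multiplying \eqref{Sol} by $\R_+$ gives
\[
\Rad_S(\bar x)=\Ker\Phi\cap\Rad_{\partial g^*(\bar y)}(\bar x).
\]
The left side is $\{0\}$ if and only if $S=\{\bar x\}$.
\end{proof}

The proof uses optimality of $\bar x$ only through $\bar y\in\partial g(\bar x)$. It therefore also gives the form stated in the introduction of \cite{FNP24}: $\bar x$ is the unique solution if and only if $\bar y\in\partial g(\bar x)$ and \eqref{KR} holds.

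\begin{Remark}[Comparison with earlier proofs]\label{Compare}
Four steps have been removed.
\begin{enumerate}
\item Both \cite{FNP24} and \cite{ZS17} prove separately that $\Phi$ is constant on $S$, the former by monotonicity and integration of the Hessian, the latter by a midpoint estimate. Here this fact is part of the conclusion \eqref{Sol}.
\item Both write the optimality condition at a second solution. Here it is written only at $\bar x$, and other points enter only through function values.
\item That condition requires $f$ to be differentiable at the image of the second solution. For this, \cite{FNP24} moves the solution toward $\bar x$ using convexity of $S$, and \cite{ZS17} assumes that $\dom f$ is open. The right sides of \eqref{F} and \eqref{G} are finite, so boundary points and infinite values need no special treatment.
\item Both need a second argument for the reverse implication or inclusion. Here the equality cases are already equivalences.\hfill$\triangle$
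\end{enumerate}
\end{Remark}

\begin{Remark}[What is needed of the loss]
Smoothness serves only to produce $\bar y$ and \eqref{F}. The criterion holds for any loss finite at $z$, provided that some $v\in\YY$ satisfies $\bar y:=-\Phi^*v\in\partial g(\bar x)$ and
\[
f(z+u)>f(z)+\la v,u\ra\quad\mbox{for all}\quad u\ne0.
\]
Strictness cannot be dropped. If $v\in\partial f(z)$ and equality occurs at some $u\ne0$, let $\Phi$ be the identity and $g=-\la v,\cdot\ra$. Then \eqref{KR} holds at $\bar x=z$, yet both $z$ and $z+u$ are solutions.\hfill$\triangle$
\end{Remark}

Keeping the quadratic terms in the two inequalities gives the next result.

\begin{Corollary}[Unique and strong solutions {\cite[Corollary~3.2]{FNP24}}]\label{Strong}
Suppose that $\bar x$ solves \eqref{CP}, that $g$ has quadratic growth at $\bar x$ for $\bar y$, and that $K:=\Rad_{\partial g^*(\bar y)}(\bar x)$ is closed. Then $\bar x$ is the unique solution if and only if it is a strong solution.
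\end{Corollary}

\begin{proof}
A strong solution is an isolated point of the convex set $S$, so it is unique. Conversely, assume \eqref{KR}. By Taylor's formula there is $\mu>0$ such that $f(z+\Phi w)\ge f(z)-\la\bar y,w\ra+\mu\|\Phi w\|^2$ for small $w$. Add \eqref{QG} and use $\partial g^*(\bar y)-\bar x\subset K$ to obtain, for small $w$,
\[
\varphi(\bar x+w)-\varphi(\bar x)\ge q(w):=\mu\|\Phi w\|^2+\kappa\dist(w,K)^2.
\]
The function $q$ is continuous and positively homogeneous of degree two. Since $K$ is closed, $q$ vanishes only on $\Ker\Phi\cap K=\{0\}$. Thus $q(w)\ge c\|w\|^2$, where $c>0$ is the minimum of $q$ on the unit sphere.
\end{proof}

\subsection{Nuclear norm case}\label{Nuc}

Let $\XX=\R^{n_1\times n_2}$ with the trace inner product, and let $g=\|\cdot\|_*$ be the sum of the singular values. Write $\mathbb S^k$ for the symmetric $k\times k$ matrices and $\mathbb S^k_+$ for the positive semidefinite ones. Blocks of size zero are omitted.

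Fix $\bar Y\in\partial g(\bar X)$. Let $r$ be the rank of $\bar X$, and let $p$ be the number of singular values of $\bar Y$ equal to $1$. The set $\partial g^*(\bar Y)$ is known \cite{W92,ZS17}; for completeness, here is how it follows from \eqref{Arg}.

No singular value of $\bar Y$ exceeds $1$, since otherwise $g-\la\bar Y,\cdot\ra$ would be unbounded below. So for any compact singular value decomposition (SVD) $X=\sum_is_iu_iv_i^T$, with all $s_i>0$,
\[
\|X\|_*-\la\bar Y,X\ra=\sum_is_i\big(1-\la u_i,\bar Yv_i\ra\big)\ge0.
\]
The minimum is $0$. By the Cauchy--Schwarz inequality, it is attained exactly when
\begin{equation}\label{Pairs}
\bar Yv_i=u_i\quad\mbox{and}\quad\bar Y^Tu_i=v_i\quad\mbox{for all }i.
\end{equation}
In particular, the $r$ singular pairs of $\bar X$ extend to an SVD of $\bar Y$. Thus $\bar X$ and $\bar Y$ have a simultaneous SVD with singular values in decreasing order. Let $(U,V)$ be the orthogonal factors of any such SVD, and let $U_p,V_p$ consist of their first $p$ columns. For unit vectors, \eqref{Pairs} means that $(u_i,v_i)=(U_pa_i,V_pa_i)$ with $a_i\in\R^p$. The spectral theorem now gives
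\begin{equation}\label{Face}
\partial g^*(\bar Y)=U_p\,\mathbb S^p_+V_p^T,\qquad\bar X=U_p\bar MV_p^T,\qquad\bar M=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix},
\end{equation}
where $\Sigma\in\mathbb S^r$ is diagonal and positive definite.

It remains to find the feasible directions of $\mathbb S^p_+$ at $\bar M$. These are known in semidefinite programming (see, e.g., \cite{P17}), and the proof below is a factorized form of Albert's block criterion \cite{A69}. That criterion was applied to nuclear norm recovery in \cite{YX18}.

\begin{Lemma}[Radial cone for the nuclear norm {\cite[Lemma~3.5]{FNP24}}]\label{RC}
With the notation above,
\[
\Rad_{\partial g^*(\bar Y)}(\bar X)=\left\{U_p\begin{pmatrix}A&BC\\CB^T&C\end{pmatrix}V_p^T\;\middle|\;A\in\mathbb S^r,\ B\in\R^{r\times(p-r)},\ C\in\mathbb S^{p-r}_+\right\}.
\]
\end{Lemma}

\begin{proof}
By \eqref{Face}, it suffices to show that $\R_+(\mathbb S^p_+-\bar M)$ consists of the displayed block matrices.

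For ``$\subset$'', let $H=\lambda(M-\bar M)$ with $\lambda\ge0$ and $M\in\mathbb S^p_+$. Factor $\lambda M=\binom PQ\binom PQ^T$, where $P$ has $r$ rows. The lower right block of $H$ is $C=QQ^T$. The Moore--Penrose inverse satisfies $Q^\dagger QQ^T=Q^T$, so the upper right block is $PQ^T=BC$ with $B=PQ^\dagger$.

For ``$\supset$'', let $H$ have the displayed form. Then
\[
H+\lambda\bar M=\begin{pmatrix}B\\I\end{pmatrix}C\begin{pmatrix}B\\I\end{pmatrix}^T+\begin{pmatrix}\lambda\Sigma+A-BCB^T&0\\0&0\end{pmatrix}.
\]
Both terms are positive semidefinite for large $\lambda>0$. Hence $H\in\lambda(\mathbb S^p_+-\bar M)$.
\end{proof}

The block matrix in Lemma~\ref{RC} vanishes exactly when $A=0$ and $C=0$. Theorem~\ref{Main} therefore takes the following form.

\begin{Corollary}[Uniqueness for low-rank problems {\cite[Corollary~3.6]{FNP24}}]
Let $\bar X$ solve \eqref{CP} with $g=\|\cdot\|_*$ and $\Phi\bar X\in{\rm int}(\dom f)$, and put $\bar Y=-\Phi^*\nabla f(\Phi\bar X)$. Then $\bar X$ is the only solution if and only if, for all $A\in\mathbb S^r$, $B\in\R^{r\times(p-r)}$, and $C\in\mathbb S^{p-r}_+$,
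\begin{equation}\label{Test}
\Phi\left(U_p\begin{pmatrix}A&BC\\CB^T&C\end{pmatrix}V_p^T\right)=0\quad\Longrightarrow\quad A=0\mbox{ and }C=0.
\end{equation}
\end{Corollary}

\section{Solution uniqueness of linearly constrained problems}

\subsection{General regularizer}

Let $g:\XX\to\R$ be convex, and let $x_0$ be feasible for \eqref{P0}. The {\em dual certificates} at $x_0$ are the elements of
\[
\Delta(x_0):=\partial g(x_0)\cap{\rm Im}\,\Phi^*.
\]
One textbook fact is needed \cite[Theorem~27.4]{R70}: if a finite convex function attains its minimum over an affine set at $x_0$, then it has a subgradient at $x_0$ normal to that set. Thus $\Delta(x_0)\ne\emptyset$ whenever $x_0$ solves \eqref{P0}.

\begin{Theorem}[Radial cone criterion under linear constraints {\cite[Theorem~4.5]{FNP24}}]\label{Con}
These three statements are equivalent:
\begin{itemize}
\item[\rm(i)] $x_0$ is the unique solution of \eqref{P0}.
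\item[\rm(ii)] $\Delta(x_0)\ne\emptyset$, and $\Ker\Phi\cap\Rad_{\partial g^*(y)}(x_0)=\{0\}$ for every $y\in\Delta(x_0)$.
\item[\rm(iii)] $\Ker\Phi\cap\Rad_{\partial g^*(y)}(x_0)=\{0\}$ for some $y\in\Delta(x_0)$.
\end{itemize}
\end{Theorem}

\begin{proof}
Each statement implies $\Delta(x_0)\ne\emptyset$, so take any $y\in\Delta(x_0)$. The feasible points are $x_0+w$ with $w\in\Ker\Phi$, and for them $\la y,w\ra=0$. Line \eqref{G}, written at $(x_0,y)$, becomes $g(x_0+w)\ge g(x_0)$, with equality exactly when $w\in\partial g^*(y)-x_0$. Hence the solution set $S_0$ of \eqref{P0} contains $x_0$, and
\[
\Rad_{S_0}(x_0)=\Ker\Phi\cap\Rad_{\partial g^*(y)}(x_0).
\]
The left side does not depend on $y$, and it is $\{0\}$ exactly when (i) holds.
\end{proof}

This condenses the computations in \cite[Proposition~4.4]{FNP24} and \cite[Theorem~3.2]{NPVV26}, which treat the two directions separately.

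\subsection{Nuclear norm case}

Inserting Lemma~\ref{RC} into Theorem~\ref{Con} gives the explicit criterion.

\begin{Corollary}[Uniqueness in nuclear norm minimization {\cite[Corollary~4.8]{FNP24}}]
Let $X_0$ solve \eqref{P0} with $g=\|\cdot\|_*$. For $Y\in\Delta(X_0)$, form $r,p,U_p,V_p$ from the pair $(X_0,Y)$ as in Section~\ref{Nuc}. Then $X_0$ is the only solution if and only if \eqref{Test} holds for some $Y\in\Delta(X_0)$. In that case \eqref{Test} holds for every $Y\in\Delta(X_0)$.
\end{Corollary}

\end{document}
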